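# Computing the Tightest Precedence-Relaxation Bound on Functional Units with One Linear Program

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Chaudhuri and Walker showed that the tightest lower bound on the number of functional units (FUs) obtainable by Lagrangian relaxation of the precedence constraints, rounded up, can be computed by solving at most two linear programs. This paper gives a short proof that one linear program is enough. We work in their formal model, where each operation has a fixed FU type and occupies its FU for one control step. Whenever the ordinary LP-relaxation is feasible, the Lagrangian bound lies between the LP value and its ceiling, so the two bounds agree after rounding. The proof needs only LP duality and one elementary rounding lemma, which is proved in full.**

## I. Introduction

A scheduler in high-level synthesis assigns the operations of a data flow graph to control steps, and this assignment determines how many functional units (FUs) must be built. Minimizing that number under a time constraint is NP-hard. Lower bounds are therefore used to estimate area, to prune the search, and to certify heuristic schedules.

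### A. Formulating the Lower-Bounding Problem

Two relaxations of the scheduling problem are commonly used to obtain such bounds. One weakens the precedence constraints, and the other drops integrality.

#### A.1 Bounds from Precedence Relaxation

Fernández and Bussell [2] bound the number of FUs by counting the work that must fall within each interval of control steps. Sharma and Jain [3] apply this idea to high-level synthesis.

Chaudhuri and Walker [1] move the precedence constraints into the objective with nonnegative multipliers, and ask for the best bound over all multipliers. Their main result is that this bound, rounded up, can be computed in polynomial time with at most two linear programs (LPs), and that it is at least as tight as the rounded LP-relaxation. Their proof uses two auxiliary problems, a recursively defined cost function, and seven lemmas.

#### A.2 Bounds from LP-Relaxation

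Gebotys and Elmasry [4] use the LP-relaxation of the scheduling problem directly. The experiments in [1] found no difference between the two rounded bounds, but that paper leaves open the possibility that the LP bound is sometimes weaker.

The closest later work we know is by Narasimhan and Ramanujam [5], of which we have consulted only the abstract. They report that an LP yields the best bound obtainable by *ignoring* the precedence constraints, and that the LP-relaxation consequently dominates the bounds of [2] and [3]. Ignoring the constraints corresponds to zero multipliers, whereas the bound of [1] ranges over all multipliers.

#### A.3 Our Approach – Rounding the LP Solution

We show that, in the model of [1], the two rounded bounds are equal. The idea is to round an optimal LP solution so that no load passes the next integer and the Lagrangian penalty does not increase.

The ingredients are classical. Geoffrion [6] showed that a Lagrangian bound equals the LP bound when the retained constraints have the integrality property. That property fails here (Section IV), but it holds once the number of FUs is fixed at an integer, and this is enough. Our rounding lemma is a form of the integrality of the transportation polytope [7], and a related total unimodularity argument appears in [1, Lemmas 6 and 7]. We prove it by the standard alternating cycle and path argument, familiar from pipage and dependent rounding [8], [9]. Our contribution is the resulting identity and the short proof it gives of the main result of [1].

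Section II defines the two bounds, and Section III proves the main theorem. Section IV relates it to the construction in [1], and is not needed for the proof.

## II. Formal Description of the Two Bounds

We use the formulation of [1]. There are $n$ operations and a set $S=\{1,\dots,c\}$ of control steps. Operation $i$ has a type $\tau(i)$ and occupies an FU of that type for one step, chosen from its schedule interval $S_i\subseteq S$. Let $I_h$ be the set of operations of type $h$.

The variable $x_{i,s}\ge 0$ indicates that operation $i$ is placed in step $s$, and is taken to be zero for $s\notin S_i$. The assignment and precedence constraints are

$$\sum_{s\in S_i}x_{i,s}=1\qquad\text{for every operation } i, \tag{A}$$

$$\sum_{r\ge s}x_{i,r}+\sum_{r\le s}x_{j,r}\le 1\qquad\text{for every precedence } i\to j \text{ and } s\in S_i\cap S_j. \tag{P}$$

We abbreviate (P) as $\mathbf M_t\mathbf x\le\mathbf 1$.

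Fix the type $k$ whose FUs are to be counted, with $I_k\neq\emptyset$. Define the *loads* and the *FU-usage* of $\mathbf x$ by

$$u_{h,s}(\mathbf x)=\sum_{i\in I_h}x_{i,s},\qquad m(\mathbf x)=\max_{s\in S}u_{k,s}(\mathbf x).$$

Each other type $h\ne k$ may be limited to an integer number $b_h$ of FUs, where $b_h=n$ imposes no limit. Let

$$X=\{\mathbf x\ge\mathbf 0\mid \mathbf x \text{ satisfies (A), and } u_{h,s}(\mathbf x)\le b_h \text{ for all } h\ne k,\ s\in S\}.$$

A schedule is an integer point of $X$ that satisfies (P), and $m_k^*$ is the least FU-usage of a schedule.

Dropping integrality gives the LP-relaxation

$$L=\min\{\,m\mid \mathbf x\in X;\ \ u_{k,s}(\mathbf x)\le m\ \text{ for all } s\in S;\ \ \mathbf M_t\mathbf x\le\mathbf 1\,\}. \tag{LP$_k$}$$

If this LP is infeasible, there is no schedule and nothing to bound.

Keeping integrality and penalizing (P) with multipliers $\boldsymbol\lambda\ge\mathbf 0$ gives

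$$\underline m_k(\boldsymbol\lambda)=\min\{\,m(\mathbf x)+\boldsymbol\lambda(\mathbf M_t\mathbf x-\mathbf 1)\mid \mathbf x\in X,\ \mathbf x\text{ integer}\,\}.$$

The *tightest precedence-relaxation bound* of [1] is $\lceil\underline m_k^*\rceil$, where

$$\underline m_k^*=\sup_{\boldsymbol\lambda\ge\mathbf 0}\ \underline m_k(\boldsymbol\lambda). \tag{LBP$_k$}$$

## III. Computing the Lower Bound with One Linear Program

The proof uses two tools. The first is LP duality [10, Chapter 7], in the following form.

*LP duality:* Let $P$ be a polyhedron, and suppose that $v=\min\{\mathbf a\mathbf z\mid\mathbf z\in P,\ \mathbf B\mathbf z\le\mathbf e\}$ is finite. Then there is a $\boldsymbol\lambda\ge\mathbf 0$ such that $\mathbf a\mathbf z+\boldsymbol\lambda(\mathbf B\mathbf z-\mathbf e)\ge v$ for all $\mathbf z\in P$.

(Here $\boldsymbol\lambda$ is the part of an optimal dual solution that belongs to the rows of $\mathbf B$.) The second tool is the rounding lemma.

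*Lemma 1:* Let $\mathbf x\ge\mathbf 0$ satisfy (A), and let $\mathbf w$ be any real cost vector. Then there is an integer $\mathbf x'\ge\mathbf 0$ satisfying (A) such that

$$\mathbf w\mathbf x'\le\mathbf w\mathbf x\qquad\text{and}\qquad u_{h,s}(\mathbf x')\le\lceil u_{h,s}(\mathbf x)\rceil\quad\text{for all } h,s.$$

*Proof:* Given in Appendix I.

The rounded point may violate the precedence constraints. This does no harm, because the Lagrangian sees those constraints only through a single linear cost.

*Theorem 1:* In the model of Section II, if (LP$_k$) is feasible, then

$$L\le\underline m_k^*\le\lceil L\rceil .$$

Hence $\lceil\underline m_k^*\rceil=\lceil L\rceil$, and this bound can be computed in time polynomial in $n$ and $c$ by solving one LP.

*Proof:* For the left inequality, apply LP duality to (LP$_k$), with (P) in the role of $\mathbf B\mathbf z\le\mathbf e$. This gives a $\boldsymbol\lambda\ge\mathbf 0$ such that

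$$m(\mathbf x)+\boldsymbol\lambda(\mathbf M_t\mathbf x-\mathbf 1)\ge L\qquad\text{for all }\mathbf x\in X.$$

In particular this holds at the integer points of $X$, so $\underline m_k^*\ge\underline m_k(\boldsymbol\lambda)\ge L$.

For the right inequality, let $\hat{\mathbf x}$ be optimal in (LP$_k$), and let $\boldsymbol\lambda\ge\mathbf 0$ be arbitrary. Apply Lemma 1 to $\hat{\mathbf x}$ with $\mathbf w=\boldsymbol\lambda\mathbf M_t$. The resulting integer point $\mathbf x'$ lies in $X$, because the limits $b_h$ are integers, and it satisfies

$$m(\mathbf x')\le\lceil L\rceil,\qquad \boldsymbol\lambda(\mathbf M_t\mathbf x'-\mathbf 1)\le\boldsymbol\lambda(\mathbf M_t\hat{\mathbf x}-\mathbf 1)\le 0 .$$

Adding these gives $\underline m_k(\boldsymbol\lambda)\le\lceil L\rceil$. Since $\boldsymbol\lambda$ was arbitrary, $\underline m_k^*\le\lceil L\rceil$.

Finally, (LP$_k$) has size polynomial in $n$ and $c$, so it can be solved exactly in polynomial time [10, Chapter 13]. □

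The method is therefore to solve (LP$_k$) and round its value up. The quality guarantees claimed in [1] follow at once.

- *Validity.* Every schedule is feasible in (LP$_k$) and has integer FU-usage, so $\lceil L\rceil\le m_k^*$.
- *Comparison with other relaxations.* By Theorem 1, $\lceil L\rceil\ge\lceil\underline m_k(\boldsymbol\lambda)\rceil$ for every $\boldsymbol\lambda\ge\mathbf 0$. It is also the rounded LP bound itself.
- *Comparison with interval counting* (see also [5]). If $p$ operations of type $k$ have $S_i\subseteq[s,t]$, then summing the loads of $\hat{\mathbf x}$ over $[s,t]$ gives $p\le(t-s+1)L$. Thus $\lceil p/(t-s+1)\rceil\le\lceil L\rceil$.

## IV. Relation to the Extended Problem (E$_k$)

Theorem 1 does not use the extended problem of [1]. For completeness, we explain why the procedure based on that problem returns the same number.

Let $N=|I_k|$, and let $U$ be an integer upper bound on the number of FUs of type $k$. The extended problem is

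$$\min\Big\{\sum_{s\in S}\sum_{j=1}^{U}\gamma_j\,y_{s,j}\ \Big|\ \mathbf x\in X;\ \ \mathbf M_t\mathbf x\le\mathbf 1;\ \ \mathbf 0\le\mathbf y\le\mathbf 1;\ \ \sum_{j=1}^U y_{s,j}=u_{k,s}(\mathbf x)\ \text{ for all } s\Big\}, \tag{E$_k$}$$

where $\gamma_j=0$ for $j\le\lceil N/c\rceil$, and otherwise

$$\gamma_j=1+\Big(\frac{N}{j-1}-1\Big)\sum_{i<j}\gamma_i. \tag{1}$$

The procedure of [1, Fig. 5] finds an optimal solution $[\tilde{\mathbf x},\tilde{\mathbf y}]$, and returns $m(\tilde{\mathbf x})$ if this is an integer. Otherwise it forces $y_{s,j}=0$ for $j>\lfloor m(\tilde{\mathbf x})\rfloor$ and solves again. It returns $\lfloor m(\tilde{\mathbf x})\rfloor$ if the second LP is feasible, and $\lceil m(\tilde{\mathbf x})\rceil$ if not.

*Proposition 1* (cf. [1, Proposition 4]): Suppose that (E$_k$) is feasible and $\gamma_1\le\dots\le\gamma_U$. Then every optimal solution satisfies

$$\lfloor m(\tilde{\mathbf x})\rfloor\le\lceil\underline m_k^*\rceil\le\lceil m(\tilde{\mathbf x})\rceil,$$

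and the procedure returns $\lceil\underline m_k^*\rceil$.

*Proof:* Given in Appendix II.

Two intermediate claims in [1] need correction. Neither affects Theorem 1.

First, the proofs of [1, Lemmas 1 and 2] use the monotonicity of the $\gamma_j$ as a consequence of (1). It does follow when $U\le N/2+1$, but not in general: for $N=c=U=5$ the coefficients are $0,\,1,\,5/2,\,10/3,\,65/24$. This is why Proposition 1 lists it as a hypothesis.

Second, take one operation with two available steps and no precedences. Then $L=1/2$, attained at $\mathbf x=(1/2,1/2)$, while $\underline m_k^*=1$. Thus the ceiling in Theorem 1 is necessary, and the integrality property of [6] fails. The example also contradicts [1, Lemma 5], which would express $[\mathbf x,1/2]$ as a convex combination of integer assignments paired with sufficient FU counts. All such counts are at least $1$. The proof of that lemma treats the convex function $m(\mathbf x)$ as though it were affine.

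## V. Summary and Future Work

In the formal model of [1], the tightest precedence-relaxation bound equals the ceiling of the LP-relaxation. This proves the main result of [1] with one LP in place of two, and shows that the rounded LP bound is never the weaker one.

The proof never uses the form of (P), so it applies equally when other linear timing constraints are relaxed. It does use the fact that each variable contributes to only one load. Non-pipelined multicycle operations lack this property. They occur in the experiments of [1], though not in its formulation or proofs, and we make no claim about them. Comparing the two bounds in that setting is a natural next question.

## Appendix

### I. Proof of Lemma 1

*Proof:* Let $Q$ be the set of all $\mathbf z\ge\mathbf 0$ that satisfy (A) and $u_{h,s}(\mathbf z)\le\lceil u_{h,s}(\mathbf x)\rceil$ for all $h,s$. This is a polytope containing $\mathbf x$, so it has a vertex $\mathbf z$ with $\mathbf w\mathbf z\le\mathbf w\mathbf x$. It suffices to show that $\mathbf z$ is integer.

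Suppose not. Form a bipartite graph with the operations on one side and the pairs $(h,s)$ on the other, joining $i$ to $(\tau(i),s)$ whenever $0<z_{i,s}<1$. By (A), no operation has degree one. A node of degree one is therefore a pair $(h,s)$. Its load has exactly one fractional term, and so is strictly below its integer limit.

Since the graph has an edge, it contains either a cycle, necessarily even, or a path between two nodes of degree one. Let $\mathbf d$ be alternately $+1$ and $-1$ along this cycle or path, and $0$ elsewhere. Adding a multiple of $\mathbf d$ to $\mathbf z$ changes only fractional entries. It preserves (A) and every load, except the loads at the two ends of the path, which have slack. Hence $\mathbf z\pm\varepsilon\mathbf d\in Q$ for small $\varepsilon>0$, contradicting the choice of $\mathbf z$ as a vertex. □

### II. Proof of Proposition 1

*Proof:* The point $\tilde{\mathbf x}$ is feasible in (LP$_k$), so $L\le m(\tilde{\mathbf x})$. Let $q=\lceil L\rceil$, which equals $\lceil\underline m_k^*\rceil$ by Theorem 1. Then $q\le\lceil m(\tilde{\mathbf x})\rceil$.

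Suppose that $m(\tilde{\mathbf x})\ge q+1$, so that $U\ge q+1$. Write $\Gamma_j=\gamma_1+\dots+\gamma_j$. The loads of type $k$ sum to $N$, so $q\ge\lceil N/c\rceil$, and (1) gives $\Gamma_{q+1}=1+(N/q)\Gamma_q$. The coefficients are nondecreasing from $\gamma_1=0$, and some step has load at least $q+1$. Hence $\tilde{\mathbf y}$ costs at least $\Gamma_{q+1}$.

Now take an optimal $\hat{\mathbf x}$ of (LP$_k$), and set $y_{s,j}=u_{k,s}(\hat{\mathbf x})/q$ for $j\le q$ and $y_{s,j}=0$ otherwise. This is feasible in (E$_k$) and costs $(N/q)\Gamma_q<\Gamma_{q+1}$, a contradiction. Thus $\lfloor m(\tilde{\mathbf x})\rfloor\le q$.

If $m(\tilde{\mathbf x})$ is an integer, it therefore equals $q$. Otherwise, the second LP is feasible exactly when $L\le\lfloor m(\tilde{\mathbf x})\rfloor$, that is, when $q=\lfloor m(\tilde{\mathbf x})\rfloor$. In every case the procedure returns $q$. □
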